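# The Price of Unbounded Depth in Distributional Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanc, Lange, Strassle, and Tan showed how to lift a PAC learner for a distribution family $\mathcal D$ to mixtures of $s$ members of $\mathcal D$ supported on disjoint subcubes. Their sample complexity is polynomial in $s$, but their running time is $n^{O(d)}$, where $d$ is the codimension of the subcubes. We ask whether the dependence on $d$ can be removed.

For subcubes that form a decision tree, we prove a tight tradeoff with a threshold at every integer. If the sample overhead is $n^\alpha$ for a non-integer $\alpha$, and $s$ is at most a small power of $n$, then the optimal number of calls to the base learner is
$$n^{\Theta(s^{1/\lceil\alpha\rceil})}.$$
Assuming subexponentially secure one-way functions, the obstruction extends beyond black-box lifters: polynomial sample complexity forces time $\exp(n^{\Omega(1)})$ when $s=n$. For subcubes that are disjoint only on the support of the distribution, we rule out quasipolynomial-time lifting with any number of samples.

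## 1 Introduction

**Distributional lifting.** Suppose we can learn a concept class $\mathcal C$ under every distribution in a family $\mathcal D$. A *lifter* uses this base learner to learn $\mathcal C$ under a distribution $D^\star$ that is assembled from members of $\mathcal D$. The notion is due to Blanc, Lange, Malik, and Tan [BLMT23], who lifted uniform-distribution learners with the help of conditional samples.

**Depth versus size.** If $D^\star$ is assembled along a decision tree, we may measure its complexity by the depth of the tree or by its size, the number of leaves. Under the uniform distribution there is little difference, since a size-$s$ tree can be truncated at depth $\log(s/\varepsilon)$. Truncation fails when the tree describes the distribution itself, because deep leaves may carry most of the mass. Size counts the components of the mixture, and it is the measure one would like to pay for.

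### 1.1 Prior work of [BLST25]

Blanc, Lange, Strassle, and Tan gave a lifter that needs only random examples and applies to general base families.

**[BLST25]'s lifter.** *Let $\mathcal D$ be closed under restrictions, and suppose $\mathcal C$ is learnable under $\mathcal D$ in polynomial time from $m$ examples. If $s$ disjoint subcubes of codimension at most $d$ decompose $D^\star$ into members of $\mathcal D$, then $\mathcal C$ is learnable to constant error under $D^\star$ in time $n^{O(d)}$ from $O(sm+sd\log n)$ examples.*

### 1.2 What [BLST25] leaves open

The sample bound is polynomial in $s$ whatever the value of $d$. But $d$ can be as large as $s-1$, and then the running time is $n^{O(s)}$. Two questions follow.

1. Can the time be improved to $n^{O(\log s)}$, as for balanced trees, while keeping ***polynomial sample complexity***?
2. Their analysis uses disjointness only on the support of $D^\star$. In that generality, is ***quasipolynomial time*** possible with any number of samples?

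## 2 This work

Both answers are negative. Our main result determines the tradeoff for decision trees. Here $m$ is the number of examples that the base learner needs for failure probability $4^{-n}$.

> **Theorem 1.** Fix a non-integer $\alpha>0$. There is a $c>0$ such that the following holds for large $n$ and $2\le s\le n^c$. Among black-box lifters for size-$s$ tree decompositions that use at most $(m+n)\,n^\alpha$ examples, the optimal number of calls to the base learner is $n^{\Theta(s^{1/\lceil\alpha\rceil})}$.

The exponent is therefore $\Theta(s)$ while the overhead is polynomially smaller than $n$. It drops to $\Theta(\sqrt s)$ when the overhead passes $n$, to $\Theta(s^{1/3})$ when it passes $n^2$, and so on. The lifter of [BLST25] is optimal in the first range, and we give a lifter that attains the others.

The same construction settles the dependence on depth. Black-box lifting for depth-$d$ trees takes $n^{(1-o(1))d}$ calls even with $2^{n^{o(1)}}$ examples, which matches [BLST25] including the leading constant in the exponent.

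**Beyond black-box lifters.** Knowing $\mathcal C$, $\mathcal D$, and the code of the base learner does not remove the obstruction.

> **Theorem 2** (Informal; see Theorem 8.2). Assume subexponentially secure one-way functions exist. For every $b\ge2$ there are a class $\mathcal C$ and a restriction-closed family $\mathcal D$ such that $\mathcal C$ is learnable under $\mathcal D$ in polynomial time from $O(n/\varepsilon)$ examples. Yet learning $\mathcal C$ under size-$n$ tree decompositions from $n^{b/2}$ examples takes time $\exp(n^{\Omega(1/b)})$.

This is tight up to constant factors in $b$. Our lifter uses $n^{O(b)}$ examples and time $\exp(O(b\,n^{1/b}\log n))$.

**Partitions of the support.** For trees, enough examples bring the time down to quasipolynomial. For general partitions of the support they do not.

> **Theorem 3** (Informal; see Theorem 9.1). If the support of $D^\star$ is partitioned by at most $n$ subcubes, lifting takes time $\exp\big(2^{\Omega(\sqrt{\log n})}\big)$, however many examples are available. This holds unconditionally for black-box lifters, and for all learners under the assumption of Theorem 2.

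### 2.1 Other related work

**Learning decision trees.** Our lifter combines exhaustive search, as in [BLST25], with the recursion of Ehrenfeucht and Haussler [EH89] for learning trees of small rank. Their $n^{O(\log s)}$ algorithm also limits hardness results for learning trees as concepts, such as Vardi's [Var26], to quasipolynomial bounds. The lower bound in [BLST25] concerns testing the depth of $D^\star$ and does not constrain lifters in general.

**Computational sample complexity.** Cryptographic tradeoffs between samples and time go back to Decatur, Goldreich, and Ron [DGR00]. Blanc, Koch, Strassle, and Tan [BKST25] obtained tradeoffs from NP-hardness. Like them, we use error-correcting codes and concepts that vanish unless the input carries a given tag. Our instances must meet an extra requirement: they have to split into few subcubes, with learning easy on *every restriction* of every piece.

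**Tools.** We use Parvaresh–Vardy codes [PV05], as analyzed by Guruswami, Umans, and Vadhan [GUV09]. The partition behind Theorem 3 comes from Li's single-valued algorithm for range avoidance [Li24], which builds on [Kor21, CHR24].

## 3 Technical Overview

### 3.1 What a lifter has to find

The base learner need only be useful on examples that come from a single piece. Pieces are subcubes, so such a piece also contains the smallest subcube around those examples. We arrange that this subcube has noticeable mass whenever there are enough distinct examples. It then suffices to construct a random partition such that every fixed *heavy* subcube is unlikely to lie inside one piece.

### 3.2 A first attempt: hiding a decision list

Let each coordinate equal $1$ with small probability $p$. Choose a secret set $S$ of $d$ coordinates, and read them in order until a $1$ appears. Finding a heavy subcube inside the all-zero leaf amounts to guessing $S$. However, the first leaf is just $x_i=1$, and a lifter with sample overhead $1/p$ finds it in $n$ calls.

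### 3.3 Our actual construction

We instead read $S$ until the $h$-th $1$ appears. Each leaf now has mass at most $p^h$ or fixes all of $S$. The tree has only about $d^h$ leaves, which gives the exponent $s^{1/h}$.

For Theorem 2, the set $S$ encodes the key of a pseudorandom function that labels the examples. Given many examples from one leaf, the base learner sees a fairly small set of coordinates on which they all agree. This set contains $S$, and list recovery extracts the key. The unconditioned distribution of these coordinates does not depend on $S$.

### 3.4 Extension to support partitions

In the tree above, the leaves with $h$ ones are rare but easy to guess. To withstand more examples, we need *every* piece to reveal the secret.

A function from $[K]$ to $[K]^2$ always misses a value. Li's algorithm picks a canonical missing value, together with a unique certificate of $O(\log^2K)$ bits that can be checked locally. After a change of features, the functions with a given certificate form a subcube. We shift the function by a secret. Every piece then excludes $K$ values, and these spell out the secret up to translation.

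## 4 Discussion and Future Work

The formal definition of a subcube partition in [BLST25] requires disjointness on the whole cube, so it lies between trees and support partitions. Our tree lower bounds apply to it, but our lifter and Theorem 3 do not. Whether it admits quasipolynomial-time lifting with quasipolynomially many examples remains open.

Our hard base families are built for the purpose. They limit general lifting theorems, and leave room for better lifters for particular families such as product distributions.

## 5 Preliminaries

**Notation.** We work over $\{0,1\}^n$, and $\log$ has base $2$. A subcube $\rho$ fixes a set $\mathrm{Fix}(\rho)$ of coordinates, and $D_\rho$ is $D$ conditioned on $\rho$. A family $\mathcal D$ is *closed under restrictions* if $D_\rho\in\mathcal D$ whenever $D\in\mathcal D$ and $D(\rho)>0$. We write $\Phi(d,h)=\sum_{j\le h}\binom dj$, so that
$$\Phi(d+1,h+1)=\Phi(d,h+1)+\Phi(d,h)\qquad\text{and}\qquad \Phi(d,h)\le(d+1)^h.$$

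**Definition 5.1** (Decompositions). A collection $P$ of subcubes is a *support partition* of $D^\star$ into $\mathcal D$ if:

- each point of the support of $D^\star$ lies in exactly one member of $P$;
- $D^\star_\rho\in\mathcal D$ for every $\rho\in P$ of positive mass.

Its size is $|P|$. It is a *tree decomposition* if $P$ is the set of leaves of a decision tree.

**Definition 5.2** (Base learner). An *$m$-example base learner* for $(\mathcal C,\mathcal D)$ receives $m$ examples drawn from any $D\in\mathcal D$ and labeled by any $f\in\mathcal C$. With probability at least $1-4^{-n}$, it returns a hypothesis of error at most $\varepsilon$.

Repetition and testing turn any learner of expected error $\varepsilon/4$ into a base learner. The cost is a factor $O(n)$ in examples, plus $O(n/\varepsilon^2)$ more. Our upper bound pays this cost for such learners, and our lower bounds are unaffected.

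**Definition 5.3** (Black-box lifter). A *black-box lifter* receives $n,s,m$, labeled examples from $D^\star$, and oracle access to a base learner $A$ with $\varepsilon=1/100$. It must achieve expected error at most $1/3$ for every $\mathcal C$, restriction-closed $\mathcal D$, base learner $A$, target $f\in\mathcal C$, and $D^\star$ with a decomposition of the promised kind. Its computation is unrestricted.

In both call counts and circuit sizes, we include the cost of evaluating the final hypothesis on one point.

## 6 Our lifter for tree decompositions and its analysis

**Theorem 6.1.** *Let $d,h\ge0$ satisfy $s<\Phi(d+1,h+1)$. There is a lifter for size-$s$ tree decompositions that uses*
$$O\!\left(\frac{(m+n/\varepsilon^2)\cdot s(2ns)^h}{\varepsilon}\right)$$
*examples and at most $(10n^2)^d$ calls. It has error at most $4\varepsilon$ with probability at least $1-2(3/4)^n$. Its running time is polynomial in these two bounds and the running time of $A$.*

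Since $\binom{d+1}{h+1}\ge(\frac{d+1}{h+1})^{h+1}$ for $d\ge h$, one may take $d=\lceil(h+1)s^{1/(h+1)}\rceil$.

Define $L_{-1}=0$ and $L_j=s(1+nL_{j-1})$, so that $L_j\le s(2ns)^j$. Let $\tau=\varepsilon/L_h$ and $m'=\lceil2n/\varepsilon^2\rceil$. The lifter draws $\lceil16(m+m')/\tau\rceil$ examples and returns $\mathrm{Build}(\{0,1\}^n,d,h)$.

> **$\mathrm{Leaf}(\rho)$**, computed once for each $\rho$:
>
> If fewer than $m+m'$ examples lie in $\rho$, return the constant $0$. Otherwise run $A$ on the first $m$ of them. Return its hypothesis if it errs on at most a $2\varepsilon$ fraction of the next $m'$, and fail if not.
>
> **$\mathrm{Build}(\rho,d,j)$:**
>
> 1. If $\mathrm{Leaf}(\rho)$ succeeds, return a single leaf with its hypothesis. Otherwise, if $d=0$, fail.
> 2. **Peel.** If $j\ge1$, look for a free variable $x_i$ and a bit $a$ such that $\mathrm{Build}(\rho\cap\{x_i=a\},d-1,j-1)$ returns a tree with at most $L_{j-1}$ leaves. If there is one, commit to the first found and run $\mathrm{Build}(\rho\cap\{x_i\ne a\},d,j)$. Fail if that call fails, and otherwise return the two trees joined under $x_i$.
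> 3. **Branch.** If nothing was peeled, run $\mathrm{Build}(\rho\cap\{x_i=a\},d-1,j)$ for every free $x_i$ and both bits $a$. Among the variables for which both calls succeed, return the smallest joined tree. Fail if there is none.

### 6.1 Efficiency

A chain of calls with the same value of $d$ has length at most $n+1$. Each call in it makes at most $4n$ calls with value $d-1$. The total number of calls therefore satisfies $R(0)=1$ and $R(d)\le(n+1)(1+4nR(d-1))$, which gives $R(d)\le(10n^2)^d$.

### 6.2 Correctness

Call $\rho$ *valid* if $D^\star(\rho)=0$ or $D^\star_\rho\in\mathcal D$.

**Claim 6.2.** *With probability at least $1-2(3/4)^n$, the following hold for every $\rho$. If $\rho$ is valid, then $\mathrm{Leaf}(\rho)$ succeeds. If $\mathrm{Leaf}(\rho)$ succeeds, then its mistakes inside $\rho$ have mass at most $3\varepsilon D^\star(\rho)+\tau$.*

*Proof.* Fix $\rho$. Conditioned on which examples fall in $\rho$, those examples are independent draws from $D^\star_\rho$. There are three bad events.

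- $D^\star(\rho)\ge\tau$, but $\rho$ receives fewer than $m+m'$ examples. By a Chernoff bound, this has probability at most $e^{-4n}$.
- The test error differs from the true error by more than $\varepsilon$. By Hoeffding's inequality, this has probability at most $2e^{-4n}$.
- $\rho$ is valid, but $A$ returns a hypothesis of error above $\varepsilon$. This has probability at most $4^{-n}$.

Outside these events both conclusions hold. Take a union bound over the $3^n$ subcubes. ∎

We condition on this event. Call $\rho$ *$t$-decomposable* if a tree on its free variables splits it into at most $t$ valid subcubes. Since $\mathcal D$ is closed under restrictions, this property passes to subcubes of $\rho$.

**Claim 6.3.** *Let $\rho$ have $r$ free variables and be $t$-decomposable, where $t\le s$ and $t<\Phi(d+1,j+1)$. Then $\mathrm{Build}(\rho,d,j)$ returns a tree with at most $t(1+rL_{j-1})$ leaves.*

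*Proof.* We induct on $r$. We are done if $\mathrm{Leaf}(\rho)$ succeeds. Otherwise $\rho$ is not valid, so $r\ge1$ and $t\ge2$. Since $\Phi(1,j+1)=2$, we also have $d\ge1$.

Suppose Step 2 peels. The remaining subcube is $t$-decomposable, so by induction the output has at most
$$L_{j-1}+t\big(1+(r-1)L_{j-1}\big)\le t(1+rL_{j-1})$$
leaves.

Suppose it does not. Let the decomposing tree have root $x_i$ and subtrees of sizes $t_0$ and $t_1$. We claim that $t_0,t_1\ge\Phi(d,j)$. For $j=0$ this is trivial. For $j\ge1$, if $t_a<\Phi(d,j)$, then by induction $\mathrm{Build}(\rho\cap\{x_i=a\},d-1,j-1)$ returns a tree with at most $s(1+nL_{j-2})=L_{j-1}$ leaves. Step 2 would then have peeled.

It follows that
$$t_0,t_1<\Phi(d+1,j+1)-\Phi(d,j)=\Phi(d,j+1).$$
By induction both calls for $x_i$ in Step 3 succeed, and together they produce at most $t(1+rL_{j-1})$ leaves. ∎

*Proof of Theorem 6.1.* By Claim 6.3, the output is a tree with at most $L_h$ leaves. Summing Claim 6.2 over these leaves bounds its error by $3\varepsilon+\tau L_h=4\varepsilon$. ∎

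## 7 From hidden partitions to lower bounds

**Definition 7.1.** A *partition family* consists of a distribution $\mu$ on $\{0,1\}^N$, a threshold $\theta\in(0,1)$, and a collection $P_\sigma$ of subcubes for each secret $\sigma$. Every point of the support of $\mu$ must lie in exactly one member of each $P_\sigma$.

A subcube $Q$ is *heavy* if $\mu(Q)>\theta$. It *fits* $\sigma$ if it is contained in a member of $P_\sigma$. The family is:

- *$\beta$-hidden* if every heavy $Q$ fits a uniformly random $\sigma$ with probability at most $\beta$;
- *decodable* if the secrets are the strings in $\{0,1\}^k$, and a $\mathrm{poly}(N)$-time algorithm, given a heavy $Q$, outputs a list containing every secret that $Q$ fits.

Throughout this section, $M=\lfloor N/\theta\rfloor$, $n\ge N$, and $m=\lceil16n/\varepsilon\rceil$.

**Claim 7.2.** *There are points $x^1,\dots,x^M$ in the support of $\mu$ such that any subcube containing $x^i$ for at least $4N$ indices $i$ is heavy.*

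*Proof.* Draw the points independently from $\mu$. A fixed subcube that is not heavy receives at least $4N$ of them with probability at most
$$\binom M{4N}\theta^{4N}\le(e/4)^{4N}<3^{-N}.$$
There are $3^N$ subcubes. ∎

Fix such points. The *hull* of a sample is the smallest subcube of $\{0,1\}^N$ that contains the first $N$ coordinates of each example. To *memorize* a sample is to output its labels on the observed points and $0$ elsewhere.

**Claim 7.3.** *Under any distribution and target, the probability that $m$ examples contain fewer than $4N$ distinct points and memorizing them has error above $\varepsilon$ is at most $e^{-2n}$.*

*Proof.* As long as the unseen mass exceeds $\varepsilon$, each draw is new with probability more than $\varepsilon$. The event therefore has probability at most $\Pr[\mathrm{Bin}(m,\varepsilon)<4N]\le e^{-\varepsilon m/8}\le e^{-2n}$. ∎

### 7.1 Black-box lifters

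**Lemma 7.4.** *Suppose the family is $\beta$-hidden and $n\ge N+\log M$. Consider a black-box lifter that succeeds on all instances decomposed by some $P_\sigma$. If it uses at most $M/10$ examples, then it makes more than $1/(10\beta)$ calls.*

*Proof.* Let $D^\star$ be uniform on $X=\{(x^i,i):i\in[M]\}\subseteq\{0,1\}^n$. View the members of $P_\sigma$ as subcubes of $\{0,1\}^n$. Let $\mathcal D_\sigma$ consist of the distributions $D^\star_\rho$, where $\rho$ has positive mass and lies inside a member of $P_\sigma$. This family is closed under restrictions, and $P_\sigma$ decomposes $D^\star$ into it.

Choose $\sigma$ at random. Independently, choose $f$ uniformly on $X$, and set $\mathcal C=\{f\}$. The oracle $A$ returns $f$ if its input lies in $X$, has at least $4N$ distinct points, and has a hull that fits $\sigma$. Otherwise it memorizes. The hull of any sample from a member of $\mathcal D_\sigma$ fits $\sigma$, so $A$ is a base learner by Claim 7.3.

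Now run the lifter with an oracle that always memorizes. This run is independent of $\sigma$. Its test point is unseen with probability at least $0.9$, so its expected error is at least $0.45$.

By Claim 7.2, the two oracles can differ on a query only if its hull is heavy and fits $\sigma$. With at most $1/(10\beta)$ calls, the two runs differ with probability at most $0.1$. The expected error with $A$ is then at least $0.35>1/3$, a contradiction. ∎

The distribution $D^\star$ does not depend on the secret. The bound therefore holds even for lifters that know $D^\star$ exactly.

### 7.2 Arbitrary learners

**Fact 7.5** ([HILL99, GGM86, Nao91]). *Suppose there are one-way functions secure against subexponential-size circuits. Then there is a $\delta>0$ such that the following exist for all large $k$.*

- *A polynomial-time family $F_\sigma:\{0,1\}^{k^5}\to\{0,1\}$, indexed by $\sigma\in\{0,1\}^k$. Oracle circuits of size $2^{k^\delta}$ distinguish a random member from a random function with advantage at most $1/100$.*
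- *A randomized polynomial-size commitment $\mathrm{Com}:\{0,1\}^k\to\{0,1\}^{3k^2}$ whose output determines its input. For every $\sigma$, circuits of size $2^{k^\delta}$ distinguish $\mathrm{Com}(\sigma)$ from $\mathrm{Com}(0^k)$ with advantage at most $1/100$.*

The second item is Naor's scheme, applied to each bit, with a binding first message fixed.

**Lemma 7.6.** *Assume the hypothesis of Fact 7.5. Suppose the family is decodable, $\log M\le k^5$, and $k^5+3k^2\le N$. For $n=2N$ there are a class $\mathcal C$ of at most $2^n$ polynomial-size circuits and a restriction-closed family $\mathcal D$ such that:*

1. *for every $\varepsilon$, $(\mathcal C,\mathcal D)$ has an $m$-example base learner that runs in time $\mathrm{poly}(n,1/\varepsilon)$;*
2. *any learner that uses at most $M/10$ examples, and has expected error at most $1/3$ under all distributions decomposed by some $P_\sigma$, has circuit size at least $2^{k^\delta}/\mathrm{poly}(n)$.*

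*Proof.* Write inputs as $(x,i,\omega)$, padded with zeros. For each possible commitment $\omega$ to a secret $\sigma$, the class $\mathcal C$ contains
$$f_\omega(x,i,\omega')=\begin{cases}F_\sigma(i)&\text{if }\omega'=\omega,\\0&\text{otherwise.}\end{cases}$$
Let $D^{\omega}$ be uniform on $\{(x^i,i,\omega):i\in[M]\}$. The family $\mathcal D$ contains, for every such $\omega$, the restrictions of $D^\omega$ to positive-mass subcubes inside members of $P_\sigma$. It is closed under restrictions, and $P_\sigma$ decomposes $D^\omega$ into it.

*The base learner.* Run the decoder on the hull of the sample, stopping it at its time bound. The candidates are the zero function and the functions $(x,i,\omega)\mapsto F_{\sigma'}(i)$ for $\sigma'$ on the list. Return a consistent candidate if there is one, and otherwise memorize.

Suppose the distribution is a member of $\mathcal D$ obtained from $D^\omega$, where $\omega$ commits to $\sigma$. On its support, every concept equals either $0$ or $F_\sigma(i)$. If the sample has at least $4N$ distinct points, then its hull is heavy and fits $\sigma$, so some candidate is consistent. Memorization therefore occurs only in the case covered by Claim 7.3.

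All candidates belong to a fixed set of $2^k+1$ functions. The probability that one with error above $\varepsilon$ is consistent is at most $(2^k+1)e^{-16n}$. Adding $e^{-2n}$ leaves the failure probability below $4^{-n}$.

*Hardness.* Draw $\sigma$ uniformly, let $\omega\sim\mathrm{Com}(\sigma)$, and run a learner of size $T$ on $f_\omega$ under $D^\omega$. With probability at least $0.9$, the test index is not a training index. Fix any such indices and hardwire the corresponding points $x^i$, which do not depend on $\sigma$. The whole experiment now has size $T\cdot\mathrm{poly}(n)$.

Suppose this is at most $2^{k^\delta}$. Replace $\omega$ by $\mathrm{Com}(0^k)$, and then replace $F_\sigma$ by a random function. Each step changes the probability of a mistake by at most $1/100$, and at the end that probability is $1/2$. The learner's expected error is therefore at least $0.9\cdot0.48>1/3$. ∎

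### 7.3 Encoding the secret

The next fact is a special case of [PV05, GUV09]. We include the argument to verify the parameters.

**Fact 7.7.** *Let $q$ be a large prime, $2\le b\le q^{1/20}$, and $k=\lfloor q^{1/4}\rfloor$. There are maps $E_\sigma:\mathbb F_q\to\mathbb F_q^b$, for $\sigma\in\{0,1\}^k$, with the following property. Given $Z\subseteq\mathbb F_q^b$ of size at most $q^{2b/3}$, one can compute in time $\mathrm{poly}(q^b)$ a list containing every $\sigma$ with $\mathrm{Im}(E_\sigma)\subseteq Z$.*

*Proof.* Let $g=\lfloor q^{3/4}/b\rfloor>q^{2/3}$, and fix an irreducible $I\in\mathbb F_q[Y]$ of degree $k$. View $\sigma$ as a polynomial of degree less than $k$. Set $\sigma_j=\sigma^{g^j}\bmod I$ and
$$E_\sigma(y)=(\sigma_0(y),\dots,\sigma_{b-1}(y)).$$
Since $g^b>|Z|$, linear algebra finds a nonzero $b$-variate polynomial $R$ that vanishes on $Z$ and has individual degrees less than $g$.

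If $\mathrm{Im}(E_\sigma)\subseteq Z$, then $R(\sigma_0,\dots,\sigma_{b-1})$ has $q$ roots and degree less than $bgk\le q$, so it is zero. Hence $\sigma$ is a root of $R(W,W^g,\dots,W^{g^{b-1}})$ in the field $\mathbb F_q[Y]/(I)$. This univariate polynomial is nonzero and has degree less than $g^b$. Factoring it gives the list. ∎

## 8 Lower bounds for tree decompositions

**Theorem 8.1.** *Let $N=\lfloor n/2\rfloor$, $1\le d\le N$, $h\ge1$, and $0<p\le1/e$, with $\log(Np^{-h})\le N$. Consider a black-box lifter for trees of depth $d$ and size $\Phi(d,h)$. If it uses at most $\lfloor Np^{-h}\rfloor/10$ examples when $m=1600n$, then its number of calls is at least*
$$\frac1{10}\left(\frac{pN}{2h\ln(1/p)}\right)^{d}.$$

**Theorem 8.2.** *Under the hypothesis of Fact 7.5, there is a $c>0$ such that the following holds. Let $q$ be a large prime, $2\le b\le q^c$ an integer, and $n=2q^b$. There are a class $\mathcal C$ and a restriction-closed family $\mathcal D$ with a polynomial-time, $O(n/\varepsilon)$-example base learner. Any learner that achieves expected error $1/3$ under all size-$n$ tree decompositions from at most $n^{b/2}$ examples has size at least $2^{q^c}$.*

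Both proofs use the same trees. Let $\mu$ have independent coordinates of mean $p$, and let $\theta=p^h$. For $S\subseteq[N]$, the tree $T_S$ queries $S$ in increasing order. It stops when it has seen $h$ ones or has exhausted $S$. A leaf is determined by its set of ones, so $T_S$ has $\Phi(|S|,h)$ leaves.

**Claim 8.3.** *Every heavy $Q$ has $|\mathrm{Fix}(Q)|\le B:=2h\ln(1/p)/p$. If $Q$ also lies inside a leaf of $T_S$, then $S\subseteq\mathrm{Fix}(Q)$.*

*Proof.* If $Q$ fixes $j$ ones and $z$ zeros, then $p^j(1-p)^z>p^h$. This forces $j<h$ and $z<h\ln(1/p)/p$, so $j+z\le B$. A leaf containing $Q$ fixes fewer than $h$ ones, so its path has queried all of $S$. ∎

*Proof of Theorem 8.1.* Let the secret $S$ be a uniformly random $d$-subset of $[N]$. By Claim 8.3 the family is $(B/N)^d$-hidden. Apply Lemma 7.4. ∎

Given a budget of $M_0=2^{n^{o(1)}}$ examples, take $p=1/e$ and $h=\lceil\ln(10M_0)\rceil$. Theorem 8.1 then gives the bound $n^{(1-o(1))d}$ stated in Section 2. For comparison, the tree lifter of [BLST25] makes $2^d\binom nd\le2n^d$ calls.

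*Proof of Theorem 1.* For the upper bound, apply Theorem 6.1 with $h=\lfloor\alpha\rfloor$ and $d=O(s^{1/\lceil\alpha\rceil})$. It uses $O((m+n)\,n^hs^{h+1})$ examples. This is within the budget when $s\le n^c$ and $c<(\alpha-h)/(h+1)$.

For the lower bound, let $h=\lceil\alpha\rceil$, fix $\gamma\in(\alpha/h,1)$, and set $p=n^{-\gamma}$. For $m=1600n$ the budget is $O(n^{1+\alpha})=o(Np^{-h})$. Let $d\ge1$ be the largest integer with $\Phi(d,h)\le s$. Then $s<(d+2)^h$, so $d\ge s^{1/h}/3$. Theorem 8.1 gives at least $\frac1{10}n^{(1-\gamma)d/2}$ calls for large $n$. ∎

*Proof of Theorem 8.2.* Take $c=\min\{1/20,\delta/10\}$, $N=q^b$, $p=N^{-1/2}$, and $h=b-1$. Identify $[N]$ with $\mathbb F_q^b$, and let $P_\sigma$ be the set of leaves of $T_S$ for $S=\mathrm{Im}(E_\sigma)$. There are at most $(q+1)^{b-1}\le n$ leaves.

Here $B=h\sqrt N\ln N\le N^{2/3}$. By Claim 8.3, applying Fact 7.7 to $Z=\mathrm{Fix}(Q)$ decodes the family.

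We have $M=\lfloor N^{(b+1)/2}\rfloor\ge10n^{b/2}$. Also $\log M\le b^2\log q\le k^5$ and $k^5+3k^2\le q^2\le N$. Lemma 7.6 therefore applies, and gives size at least $2^{k^\delta-O(b\log q)}\ge2^{q^c}$. ∎

## 9 Lower bounds for support partitions

**Theorem 9.1.** *For infinitely many $n$, the following hold for support partitions of size at most $n$.*

1. *Every black-box lifter uses $\exp(2^{\Omega(\sqrt{\log n})})$ examples or calls, already for $m=O(n)$.*
2. *Under the hypothesis of Fact 7.5, there are a class $\mathcal C$ and a restriction-closed family $\mathcal D$ with a polynomial-time base learner, such that any learner achieving expected error $1/3$ under these partitions has size $\exp(2^{\Omega(\sqrt{\log n})})$.*

### 9.1 A partition from range avoidance

Let $K\ge16$ and $H=\lceil2\log K\rceil+1$. We call the elements of $[K]$ *cells*. A *pattern* assigns values in $[K]^2$ to at most $H+1$ cells. The next lemma is a combinatorial form of [Li24, Lemmas 3.7 and 3.8].

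**Lemma 9.2.** *The functions $z:[K]\to[K]^2$ can be partitioned into at most $2^HK^{H+1}$ classes with two properties. Each class consists of the functions that avoid some set of forbidden patterns. For each class there is a $y\in[K]^2$ such that the pattern $w\mapsto y$ is forbidden for every cell $w$.*

*Proof.* Take a complete binary tree of height $H$. Give its leaves fixed values in $[K]$ so that every pair in $[K]^2$ appears on two sibling leaves. The value of an internal node is the least cell that $z$ maps to the pair of its children's values. It is undefined if there is no such cell or if a child is undefined.

Since $z$ is not onto, some node is undefined. Let $\nu$ be the first such node in post-order. Its *frontier* consists of its two children, together with the left siblings of $\nu$ and of its ancestors. The nodes preceding $\nu$ are exactly the frontier nodes and their descendants. Classify $z$ by $\nu$ and the values on the frontier. There are fewer than $2^H$ choices of $\nu$ and at most $H+1$ frontier nodes, which gives the count.

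A function belongs to a given class exactly when both of the following hold:

- each frontier node has the recorded value;
- no cell maps to $y$, the pair recorded at the children of $\nu$.

The second condition forbids the patterns $w\mapsto y$.

For the first condition, we show that for a node $\lambda$ of height $j$, the statement "$\lambda$ has value $w$" is equivalent to avoiding a set of patterns on at most $j+1$ cells. At a leaf, we forbid nothing if the statement is true, and the empty pattern if it is false. At an internal node, the statement has two parts.

1. No $w'<w$ has $z(w')=z(w)$. This forbids patterns on two cells.
2. For every pair $(w_0,w_1)$, if $z(w)=(w_0,w_1)$, then the children have values $w_0$ and $w_1$. Take each pattern forbidden by either child's statement, and extend it by $w\mapsto(w_0,w_1)$ when this is consistent.

The extension adds at most one cell, which completes the induction. ∎

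### 9.2 Shifting by a secret

Identify $[K]^2$ with an abelian group $G$. Let $N$ be the number of patterns, so that
$$2^HK^{H+1}\le K^{2(H+1)}\le N\le(K^3+1)^{H+1}=2^{O(\log^2K)}.$$
For $u:[K]\to G$, let $\phi(u)\in\{0,1\}^N$ indicate which patterns $u$ contains. Let $\mu$ be the distribution of $\phi(u)$ for uniform $u$.

For a shift $a:[K]\to G$, the collection $P_a$ has one subcube for each class of Lemma 9.2. This subcube sets to $0$ the coordinate of every pattern $\pi+a$ with $\pi$ forbidden in the class. The point $\phi(u)$ lies in the subcube exactly when $u-a$ lies in the class. So $P_a$ partitions the support of $\mu$ into at most $N$ pieces.

Let $\theta=e^{-r}$. For a subcube $Q$ and a cell $w$, let $Z_w$ be the set of $v\in G$ such that $Q$ fixes the coordinate of $w\mapsto v$ to $0$.

**Claim 9.3.** *If $Q$ is heavy, then $\sum_w|Z_w|<rK^2$. If $Q$ fits $a$, then there is a $y\in G$ with $y+a(w)\in Z_w$ for every $w$.*

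*Proof.* The values $u(w)$ are independent, so
$$e^{-r}<\mu(Q)\le\prod_w\Big(1-\frac{|Z_w|}{K^2}\Big)\le\exp\Big(-\sum_w\frac{|Z_w|}{K^2}\Big).$$
For the second statement, each member of $P_a$ has a $y$ for which it fixes all the coordinates $w\mapsto y+a(w)$ to $0$. Any subcube inside that member does the same. ∎

### 9.3 Finishing the proof

*Proof of Theorem 9.1.* Let $n=2N$, so that $K=2^{\Omega(\sqrt{\log n})}$.

For the first part, take $r=K/2$ and a uniformly random shift $a$. By Claim 9.3, a union bound over $y$, and the AM–GM inequality, a heavy $Q$ fits $a$ with probability at most
$$K^2\prod_w\frac{|Z_w|}{K^2}\le K^2\Big(\frac rK\Big)^K=K^22^{-K}.$$
Here $M=\lfloor Ne^{K/2}\rfloor$ and $\log M\le N$. By Lemma 7.4, the lifter uses $2^{\Omega(K)}$ examples or calls.

For the second part, let $q$ be a large prime, $K=q^6$, $G=\mathbb F_q^{12}$, and $r=q$. Identify the cells with $\mathbb F_q^6$. Apply Fact 7.7 with $b=12$, and give the secret $\sigma$ the shift $a(w)=E_\sigma(w_1)$, where $w_1$ is the first coordinate of $w$.

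Given a heavy $Q$, let $Z$ be the set of values that belong to $Z_w$ for at least $q^5$ cells $w$. By Claim 9.3,
$$|Z|\le q\cdot q^{12}/q^5=q^8=q^{2b/3}.$$
Each value of $w_1$ is shared by $q^5$ cells. So if $Q$ fits $\sigma$, then $\mathrm{Im}(E_\sigma)\subseteq Z-y$ for some $y\in G$. Applying Fact 7.7 to every translate $Z-y$ decodes the family.

Finally, $\log M=O(q)\le k^5$ and $k^5+3k^2\le N$. By Lemma 7.6, a successful learner either reads more than $M/10=2^{\Omega(q)}$ examples or has size at least $2^{k^\delta-O(\log^2q)}$. In both cases its size is $2^{q^{\Omega(1)}}=\exp(2^{\Omega(\sqrt{\log n})})$. ∎

## References

- **[BKST25]** G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
- **[BLMT23]** G. Blanc, J. Lange, A. Malik, L.-Y. Tan. Lifting uniform learners via distributional decomposition. STOC 2023.
- **[BLST25]** G. Blanc, J. Lange, C. Strassle, L.-Y. Tan. A distributional-lifting theorem for PAC learning. COLT 2025.
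- **[CHR24]** L. Chen, S. Hirahara, H. Ren. Symmetric exponential time requires near-maximum circuit size. STOC 2024.
- **[DGR00]** S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 2000.
- **[EH89]** A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Inform. and Comput.*, 1989.
- **[GGM86]** O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.
- **[GUV09]** V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
- **[HILL99]** J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
- **[Kor21]** O. Korten. The hardest explicit construction. FOCS 2021.
- **[Li24]** Z. Li. Symmetric exponential time requires near-maximum circuit size: simplified, truly uniform. STOC 2024; arXiv:2310.17762.
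- **[Nao91]** M. Naor. Bit commitment using pseudorandomness. *J. Cryptology*, 1991.
- **[PV05]** F. Parvaresh, A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. FOCS 2005.
- **[Var26]** G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
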